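\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Axiomatization of approximate exclusion:\\
a corrected completeness theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Häggblom gave a proof system for approximate exclusion atoms and stated that it is complete for consequences $x|_p y$ with $p<\frac12$, under a gap condition on the degrees of the assumptions. We show that this statement is false, and that it cannot be repaired in full by adding sound rules with at most one premise. Keeping the bound on $p$ and the gap condition, we determine exactly the consequences for which the statement is true, and give a short proof for all of them. They include every consequence in which $x$ or $y$ has no repeated variable. With one new rule, the same proof gives completeness for all usual exclusion atoms, and, for finite assumption sets and $p<\frac12$, completeness up to an optimal factor of two in the degree. The counterexample team is read off from the connected components of a bipartite graph.
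\bigbreak
\noindent\textbf{Keywords.} Team semantics, Exclusion dependency, Approximate exclusion, Completeness.

\section{Introduction}

In team semantics, which goes back to Hodges \cite{hodges} and Väänänen \cite{vaananen07}, a formula describes a set of assignments, called a \textit{team}. A finite team is a database table, so database dependencies can serve as atomic formulas. The exclusion dependencies of Casanova and Vidal \cite{casanova} became in this way the exclusion atoms of Galliani \cite{galliani}: the atom $x|y$ says that no value of the tuple $x$ is also a value of the tuple $y$.

Building on the approximate dependencies of Kivinen and Mannila \cite{kivinen} and Väänänen \cite{vaananen17}, Häggblom \cite{haggblom} introduced the atom $x|_p y$ of \textit{degree} $p$. It says that $x|y$ holds after at most a fraction $p$ of the team is deleted. She gave eight rules A1--A8, recalled below. Call a set $\Sigma$ of atoms \textit{$p$-admissible} if the set of its degrees greater than $p$ is empty or has a least element; every finite set qualifies. The main theorem of that paper \cite[Theorem 3.7]{haggblom} is the statement
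\begin{equation}\label{claim}
\text{if $0\le p<\tfrac12$, $\Sigma$ is $p$-admissible and $\Sigma\models x|_p y$, then $\Sigma\vdash x|_p y$.}\tag{$*$}
\end{equation}

We do not prove \eqref{claim} in this generality, because it is false. For distinct variables $a,b,c,d$, the implications
\[
a|_0 d\models acc|_0 bbd
\qquad\text{and}\qquad
\{a|_{1/5}b,\ c|_0 d\}\models abcddd|_{1/10}cccabd
\]
hold and are not derivable (Examples \ref{ex:zigzag} and \ref{ex:half}). The first also refutes the completeness theorem for usual exclusion atoms \cite[Theorem 2.6]{haggblom}, and is repaired by one new rule. The second needs both of its assumptions, so no sound system of rules with at most one premise derives it.

We prove \eqref{claim} for every consequence $x|_p y$ for which it is true, with the original rules and for all $p$-admissible $\Sigma$ (Theorems \ref{thm:main} and \ref{thm:scope}). This covers all consequences in which $x$ or $y$ has no repeated variable. With the new rule, the same argument gives completeness for usual exclusion atoms without restriction (Theorem \ref{thm:usual}). It also derives $x|_{2p}y$ whenever $p<\frac12$ and a finite set implies $x|_p y$ (Corollary \ref{cor:two}).

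The positive results rest on Lemma \ref{lem:key} and one count. We join the variables of $x$ to those of $y$ in a bipartite graph and use its components as the values of a team with two rows. An atom fails in this team only if its variables are connected by paths, and the rules shorten paths. This replaces the five-case analysis in \cite{haggblom} of where the variables of an assumption occur.

The set representation of an atom, and the plan of copying a two-row counterexample and padding it with fresh rows, are taken from \cite{haggblom}. Testing an implication on the most general instance of a pattern is the canonical database method of Chandra and Merlin \cite{chandra}. The closest later work that we know of is by Fröhlich, Häggblom, Hirvonen and Hirvonen \cite{frohlich}. They show that the system of \cite{vaananen17} for approximate \textit{dependence} is incomplete, and prove completeness for finite sets of unary atoms with rational degrees. Our proofs use no result of these papers.

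\section{Exclusion atoms}

Fix a set $\mathcal V$ of variables. A team is a finite set of assignments $t:\mathcal V\to M$, called \textit{rows}, where $M$ is any set of values. The letters $a,b,c,d$ denote variables. The letters $u,v,w,x,y,z$ denote finite tuples of variables, in which, as in \cite{haggblom}, repetitions are allowed. We write $x_h$ for the $h$th entry of $x$, and $t(x)$ for the tuple of values $t(x_h)$.

An exclusion atom is an expression $x|y$ with $|x|=|y|\geq1$. A \textit{violation} of $x|y$ is a pair of rows $t_1,t_2$, possibly equal, with $t_1(x)=t_2(y)$. We write $T\models x|y$ if the team $T$ contains no violation of $x|y$, and $\Sigma\models x|y$ if every team satisfying all atoms of $\Sigma$ satisfies $x|y$.

\begin{definition}
We consider the following rules, in which a tuple may be empty as long as the premise and the conclusion are atoms.
\begin{enumerate}[align=left]
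\item[(E1)] $x|x\vdash y|z$
\item[(E2)] $x|y\vdash y|x$
\item[(E3)] $x|y\vdash xu|yv$
\item[(E4)] $xuu|yvv\vdash xu|yv$
\item[(E5)] $xyz|uvw\vdash xzy|uwv$\hfill($|x|=|u|$ and $|y|=|v|$)
\item[(E6)] $xw|yw\vdash zz|xy$
\item[(E7)] $x|y\vdash xzz|wwy$\hfill($|z|=|w|=|x|$)
\end{enumerate}
The rules E1--E6 are those of \cite{haggblom}. From now on $\vdash$ denotes derivability by these six rules, and $\vdash^+$ also allows the new rule E7.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
If $\Sigma\vdash^+x|y$, then $\Sigma\models x|y$.
\end{lemma}
\begin{proof}
Only the empty team satisfies the premise of E1. For the other rules, a violation of the conclusion yields a violation of the premise. This is clear for E2--E5. For E6, $t_1(zz)=t_2(xy)$ gives $t_2(xw)=t_2(yw)$. For E7, $t_1(xzz)=t_2(wwy)$ gives $t_1(x)=t_2(w)=t_1(z)=t_2(y)$.
\end{proof}

We now build the most general violation of an atom. The notation below always refers to the consequence $x|y$ under discussion.

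\begin{definition}
The \textit{set representation} of an atom $u|v$ is $S(u|v)=\{(u_h,v_h):1\le h\le|u|\}$. Put $S=S(x|y)$. Let $G$ be the graph on $\{1,2\}\times\mathcal V$ with an edge between $(1,a)$ and $(2,b)$ for each $(a,b)\in S$. For $i,j\in\{1,2\}$, define rows $s_i$ and relations $R_{ij}$ by
\[
s_i(a)=\text{the component of $(i,a)$ in $G$},\qquad
R_{ij}=\{(a,b):s_i(a)=s_j(b)\}.
\]
\end{definition}

Thus $s_i(u)=s_j(v)$ if and only if $S(u|v)\subseteq R_{ij}$. By construction $s_1(x)=s_2(y)$, that is, $S\subseteq R_{12}$. We call $x|y$ \textit{difunctional} if $S=R_{12}$, following Riguet's name for such relations \cite{riguet}. We write $\Delta$ for the identity relation on $\mathcal V$, and compose relations from left to right.

\begin{lemma}\label{lem:key}
If $s_i(u)=s_j(v)$, then $u|v\vdash^+x|y$. Rule E7 is not needed if $i=j$ or if $x|y$ is difunctional.
\end{lemma}
\begin{proof}
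Call a relation $R$ on $\mathcal V$ \textit{good} if $x|y$ is derivable from every atom $u|v$ with $S(u|v)\subseteq R$. We must show that $R_{ij}$ is good.
\begin{enumerate}[label=(\alph*)]
\item \textit{$S$ is good.} Let $S(u|v)\subseteq S$. Rule E3 gives $ux|vy$. Rule E5 moves any position to the end, so it can reorder the positions arbitrarily. Each pair of $u|v$ occurs again in $x|y$, so E5 and E4 remove it.

\item \textit{If $R$ is good, so is $R^{-1}$.} This is E2.

\item \textit{If $R$ is good, so is $\Delta\cup R^{-1}R$.} Let $S(u|v)\subseteq\Delta\cup R^{-1}R$. If $u=v$, use E1. Otherwise reorder $u|v$ as $u'w|v'w$ with $u'_h\ne v'_h$ for all $h$, and choose $z_h$ with $(z_h,u'_h),(z_h,v'_h)\in R$. Rule E6 gives $zz|u'v'$, whose pairs lie in $R$.

\item \textit{If $R$ is good, so is $RR^{-1}R$.} Let $S(u|v)\subseteq RR^{-1}R$, and choose $w_h,z_h$ with $(u_h,w_h)$, $(z_h,w_h)$, $(z_h,v_h)\in R$. Rule E7 gives $uzz|wwv$, whose pairs lie in $R$.
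\end{enumerate}
Applying (c) $k\ge1$ times to $S$ gives the set of pairs $(a,b)$ for which $(2,a)$ and $(2,b)$ are at distance at most $2^k$ in $G$. As $G$ has finitely many edges, $R_{22}$ is good. Starting from $S^{-1}$ shows that $R_{11}$ is good.

Applying (d) $k$ times to $S$ gives the set of pairs $(a,b)$ for which $(1,a)$ and $(2,b)$ are at distance at most $3^k$. So $R_{12}$ is good, and by (b) so is $R_{21}$. Only this last step uses E7, and if $R_{12}=S$ then (a) and (b) suffice for it.
\end{proof}

\begin{theorem}[Completeness]\label{thm:usual}
For any set $\Sigma\cup\{x|y\}$ of exclusion atoms, $\Sigma\models x|y$ implies $\Sigma\vdash^+x|y$.
\end{theorem}
\begin{proof}
The team $\{s_1,s_2\}$ does not satisfy $x|y$, so it contains a violation of some $u|v\in\Sigma$. Apply Lemma \ref{lem:key}.
\end{proof}

The rest of this section shows that E7 cannot be omitted. It is used only for the negative results.

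\begin{lemma}\label{lem:covered}
If $u|v\vdash x|y$, then $S(u|v)$ is contained in one of $S$, $S^{-1}$, $R_{11}$, $R_{22}$.
\end{lemma}
\begin{proof}
The atom $x|y$ has this property, so it suffices to show that the property passes from the conclusion of each rule to its premise. The pairs of a premise of E1 lie in $\Delta\subseteq R_{11}$. For E2, the list of four relations is closed under inverses. For E3--E5, each pair of the premise is a pair of the conclusion. For E6, if the pairs of the conclusion lie in $R$, then those of the premise lie in $\Delta\cup R^{-1}R$. This relation is contained in $R_{22}$ if $R\in\{S,R_{22}\}$, and in $R_{11}$ if $R\in\{S^{-1},R_{11}\}$.
\end{proof}

\begin{example}\label{ex:zigzag}
Let $a,b,c,d$ be distinct and let $x|y$ be $acc|bbd$. Then $a|d\models x|y$, as this is an instance of E7. Here $S=\{(a,b),(c,b),(c,d)\}$, and the only nontrivial classes of $R_{11}$ and $R_{22}$ are $\{a,c\}$ and $\{b,d\}$, respectively. Hence $a|d\not\vdash x|y$ by Lemma \ref{lem:covered}.

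The proof of \cite[Theorem 2.6]{haggblom} asks that positions $h,h'$ receive the same value exactly when $x_h=x_{h'}$ or $y_h=y_{h'}$. For this atom that relation is not transitive, so the required team does not exist.
\end{example}

\section{Approximate exclusion atoms}

\begin{definition}[\cite{haggblom}]
For a real number $0\le p\le1$, we write $T\models x|_p y$ if deleting at most $p|T|$ rows from $T$ can produce a team satisfying $x|y$. An atom $x|_p x$ with $p<1$ is called \textit{contradictory}.
\end{definition}

\begin{definition}
We consider the following rules.
\begin{enumerate}[align=left]
\item[(A1)] $x|_p x\vdash y|_0 z$\hfill($p<1$)
\item[(A2)] $x|_p y\vdash y|_p x$
\item[(A3)] $x|_p y\vdash xu|_p yv$
\item[(A4)] $xuu|_p yvv\vdash xu|_p yv$
\item[(A5)] $xyz|_p uvw\vdash xzy|_p uwv$\hfill($|x|=|u|$ and $|y|=|v|$)
\item[(A6)] $xw|_p yw\vdash zz|_p xy$
\item[(A7)] $x|_q y\vdash x|_p y$\hfill($q\le p$)
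\item[(A8)] $\vdash x|_1y$
\item[(A9)] $x|_p y\vdash xzz|_p wwy$\hfill($|z|=|w|=|x|$)
\end{enumerate}
Again $\vdash$ refers to the rules A1--A8 of \cite{haggblom}, and $\vdash^+$ also allows A9.
\end{definition}

\begin{lemma}[Soundness]\label{lem:asound}
If $\Sigma\vdash^+x|_p y$, then $\Sigma\models x|_p y$.
\end{lemma}
\begin{proof}
Only the empty team satisfies a contradictory atom, which gives A1. Rules A7 and A8 hold by definition. For the others, delete the same rows as for the premise and apply Lemma \ref{lem:sound}.
\end{proof}

\begin{remark}\label{rem:lift}
For $q\le p<1$, a derivation of $x|y$ from $u|v$ gives one of $x|_p y$ from $u|_q v$. First raise the degree to $p$ by A7. Then use A1 and A7 for E1, use A2--A6 for E2--E6, and use A9 for E7.

Conversely, if $u|_q v\vdash x|_p y$ and $p<1$, then erasing the degrees shows that $u|v\vdash x|y$. Rule A8 plays no part, since no rule lowers the degree $1$. So Example \ref{ex:zigzag} refutes \eqref{claim} for every $p<\frac12$.
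\end{remark}

Our counterexample team consists of copies of one small block. We need to know how many rows of the block an assumption can force us to delete.

\begin{definition}
The atom $x|y$ is \textit{looped} if $s_i(x)=s_i(y)$ for some $i$. In that case its \textit{block} is $B=\{s_i\}$ for one such $i$, and otherwise it is $B=\{s_1,s_2\}$. The \textit{weight} of $x|y$ is
\[
m=\begin{cases}2&\text{if $x|y$ is not looped and $R_{11}\cap R_{22}\ne\Delta$,}\\1&\text{otherwise.}\end{cases}
\]
\end{definition}

In all cases $B\not\models x|y$. Moreover,
\begin{equation}\label{eq:weight}
\text{if $u\neq v$, then deleting at most $m$ rows of $B$ can make $u|v$ true.}
\end{equation}
Indeed, if $|B|\le m$ we delete all of $B$. Otherwise $R_{11}\cap R_{22}=\Delta$, so $s_i(u)\ne s_i(v)$ for some $i$, and we keep that row.

\begin{theorem}[Completeness]\label{thm:main}
Let $0\le p<\frac12$, let $x|y$ have block $B$ and weight $m$, and let $\Sigma$ be $p$-admissible. Let $r$ be the least degree in $\Sigma$ greater than $p$, with $r=1$ if there is none. Assume that $mp<r$, which is automatic if $m=1$ or $p=0$. Then the following are equivalent.
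\begin{enumerate}[label=(\roman*)]
\item $\Sigma\models x|_p y$.
\item $\Sigma$ contains a contradictory atom, or an atom $u|_q v$ with $q\le p$ and $B\not\models u|v$.
\item $\Sigma\vdash^+x|_p y$.
\end{enumerate}
If $x|y$ is looped or difunctional, they are also equivalent to $\Sigma\vdash x|_p y$.
\end{theorem}
\begin{proof}
Suppose that (ii) holds. From a contradictory atom we derive $x|_p y$ by A1 and A7. In the other case we use Lemma \ref{lem:key} and Remark \ref{rem:lift}, and A9 is not needed if $B$ is a single row or $x|y$ is difunctional. So (ii) implies both derivability claims, and these imply (i) by soundness.

Suppose that (ii) fails. Choose positive integers $l,k$ with
\[
p<\frac lk\le\min\Bigl(\frac12,\frac rm\Bigr).
\]
Let $T$ consist of $l$ copies of $B$ and $k-l|B|$ injective rows, with the values renamed so that no two of these pieces share a value. Then $|T|=k$. Each copy contains a violation of $x|y$, and $l>pk$, so $T\not\models x|_p y$.

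Let $u|_q v\in\Sigma$. We may assume $q<1$, and then $u\ne v$. Hence every violation of $u|v$ in $T$ lies within one copy of $B$. If $q\le p$, there is no such violation, since (ii) fails. If $q>p$, then by \eqref{eq:weight} it suffices to delete $ml\le rk\le qk$ rows. So $T$ satisfies $\Sigma$, and (i) fails.
\end{proof}

\begin{corollary}\label{cor:norep}
If $x$ or $y$ has no repeated variable, then \eqref{claim} holds as stated.
\end{corollary}
\begin{proof}
Suppose that $y$ has no repetition; the other case is symmetric. Each vertex $(2,b)$ has at most one neighbour, so each component of $G$ with an edge is a star centred at a vertex $(1,a)$. Thus $R_{11}=\Delta$ and $R_{12}=S$, so $x|y$ has weight $1$ and is difunctional.
\end{proof}

\begin{corollary}\label{cor:two}
If $\Sigma$ is finite, $0\le p<\frac12$ and $\Sigma\models x|_p y$, then $\Sigma\vdash^+x|_{2p}y$.
\end{corollary}
\begin{proof}
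Replace every degree $q\le2p$ in $\Sigma$ by $0$. The new set still implies $x|_p y$ and has $r>2p$, so it satisfies (ii). Hence $\Sigma$ contains a contradictory atom, or an atom $u|_q v$ with $q\le2p$ and $B\not\models u|v$. As $2p<1$, we derive $x|_{2p}y$ as in the first paragraph of the proof of Theorem \ref{thm:main}.
\end{proof}

This finishes the completeness proofs. To see that their restrictions are necessary, we first note that, for any atom $x|y$,
\begin{equation}\label{eq:single}
\text{if $u\ne v$ and $p<q$, then $u|_q v\not\models x|_p y$.}
\end{equation}
Indeed, choose $p<l/k\le q$ and take $l$ constant rows and $k-l$ injective rows, no two sharing a value. Each constant row violates $x|y$ by itself, and deleting the constant rows makes $u|v$ true.

\begin{example}\label{ex:half}
Let $a,b,c,d$ be distinct, let $x|y$ be $abcddd|cccabd$, and let $0<p<\frac12$. We claim that
\[
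\{a|_{2p}b,\ c|_0d\}\models x|_p y.
\]
Let $T$ satisfy both assumptions, and put
\[
D_1=\{t\in T:t(a)=t(b)=t(c)\},\qquad D_2=\{t\in T:t(a)=t(b)=t(d)\}.
\]
The sets are disjoint by $c|_0d$, and their union has at most $2p|T|$ rows by $a|_{2p}b$. Every violation $t_1(x)=t_2(y)$ in $T$ has $t_1\in D_1$ and $t_2\in D_2$. Deleting the smaller set proves the claim.

Neither assumption alone implies $x|_{p'}y$ for any $p'<\min(2p,\frac12)$, in particular for $p'=p$. For the first assumption this is \eqref{eq:single}, and for the second it is shown by Table \ref{tab}. A derivation whose rules have at most one premise uses at most one assumption. Hence no sound system of such rules derives $x|_{p'}y$ from this set. Taking $p\le\frac14$, we see that the factor $2$ in Corollary \ref{cor:two} is optimal.

The table also locates the second error in \cite{haggblom}. Both of its rows must be deleted to make $a|b$ true. So $l$ copies require $2l$ deletions, while the proof of \cite[Theorem 3.7]{haggblom} provides only for $l$.
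\end{example}

\begin{table}[ht]\centering
$\begin{array}{|c|cccc|}
\hline
&a&b&c&d\\
\hline
s_1&0&0&0&1\\
s_2&1&1&0&1\\
\hline
\end{array}$
\caption{The block of $abcddd|cccabd$. It satisfies $c|d$.}\label{tab}
\end{table}

The two examples exhibit the only obstacles. Say that a system is \textit{complete for} $x|_p y$ if it derives this atom from every $p$-admissible set that implies it.

\begin{theorem}[Exact scope]\label{thm:scope}
Let $0\le p<\frac12$ and let $x|y$ have weight $m$.
\begin{enumerate}[label=(\roman*)]
\item The system A1--A9 is complete for $x|_p y$ if $p=0$ or $m=1$. Otherwise no sound system of rules with at most one premise is complete for $x|_p y$.
\item The system A1--A8 is complete for $x|_p y$ if and only if both of the following hold: $p=0$ or $m=1$; and $x|y$ is looped or difunctional.
\end{enumerate}
\end{theorem}
\begin{proof}
The positive statements are contained in Theorem \ref{thm:main}.

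(i) Let $p>0$ and $m=2$. Choose $(a,b)\in R_{11}\cap R_{22}$ with $a\neq b$, and put
\[
\Sigma=\{a|_{4p/3}b,\ xx|_0xy\}.
\]
The first atom alone does not imply $x|_p y$, by \eqref{eq:single}. The second holds in $B$, because $s_i(xx)=s_j(xy)$ would give $s_j(x)=s_j(y)$, and $x|y$ is not looped. Since $p|B|<1$, we have $B\not\models x|_p y$, so the second atom alone does not imply $x|_p y$ either. It remains to show that $\Sigma\models x|_p y$.

Let $T$ satisfy $\Sigma$, and let $D=\{t\in T:t(a)=t(b)\}$. Then $|D|\le\frac43p|T|$. If $t_1(x)=t_2(y)$, then the map $(i,c)\mapsto t_i(c)$ agrees on the ends of each edge of $G$, so it is constant on components. By the choice of $(a,b)$, both rows of every violation of $x|y$ in $T$ therefore lie in $D$.

We now use the standard random argument for directed cuts (see, e.g., \cite{alon}). Colour each tuple of values occurring as $t(x)$ or $t(y)$, $t\in D$, red or blue, independently and uniformly. The second atom gives $t(x)\ne t(y)$, so each $t\in D$ has $t(x)$ red and $t(y)$ blue with probability $\frac14$. For some colouring, the set $K$ of these rows has $|K|\ge\frac14|D|$. It contains no violation of $x|y$. So it suffices to delete $D\setminus K$, which has at most $\frac34|D|\le p|T|$ rows.

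(ii) The first condition is necessary by (i). Suppose that $x|y$ is neither looped nor difunctional. The relation $R_{12}$ is finite, as $G$ has finitely many edges, so there is an atom $u|v$ with $S(u|v)=R_{12}$. Then $u|_0v\models x|_p y$ by Lemma \ref{lem:key} and soundness. Now $R_{12}$ has more elements than $S$, so it is contained in neither $S$ nor $S^{-1}$. Nor is it contained in any $R_{ii}$, since $S\subseteq R_{ii}$ would mean $s_i(x)=s_i(y)$. By Lemma \ref{lem:covered} and Remark \ref{rem:lift}, $u|_0v\not\vdash x|_p y$.
\end{proof}

Finally, condition (ii) of Theorem \ref{thm:main} is a decision procedure.

\begin{theorem}[Decidability]
For finite sets $\Sigma\cup\{x|_p y\}$ with rational degrees that satisfy the hypotheses of Theorem \ref{thm:main}, one can decide in polynomial time whether $\Sigma\models x|_p y$. This includes all finite sets of usual exclusion atoms.
\end{theorem}
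\begin{proof}
Compute the components of $G$ on the variables of the input, and from them the block $B$. Checking (ii) takes at most five comparisons of tuples for each atom of $\Sigma$. Usual exclusion atoms are the atoms of degree $0$.
\end{proof}

\section{Conclusion and directions for further research}

For $p<\frac12$ and $p$-admissible assumptions, the components of one bipartite graph determine whether the rules of \cite{haggblom} are complete for a given consequence. When they are, the same components supply the counterexample team. One more rule gives completeness for all usual exclusion atoms and, under the same two conditions, for all consequences of weight $1$.

We have not axiomatized the consequences of weight $2$ and degree $0<p<\frac12$ when the assumptions have degrees in the interval $(p,2p]$. By Theorem \ref{thm:scope}, this requires rules with several premises. We do not know whether a bounded number of premises is enough, nor what the complexity of that implication problem is. A similar question of finite axiomatizability is raised for approximate dependence in \cite{frohlich}.

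\begin{thebibliography}{99}

\bibitem{alon} N. Alon, B. Bollobás, A. Gyárfás, J. Lehel and A. Scott. Maximum directed cuts in acyclic digraphs. \textit{Journal of Graph Theory} 55 (2007), 1--13.

\bibitem{casanova} M. A. Casanova and V. M. P. Vidal. Towards a sound view integration methodology. In \textit{Proceedings of PODS} (1983), 36--47.

\bibitem{chandra} A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In \textit{Proceedings of STOC} (1977), 77--90.

\bibitem{frohlich} N. Fröhlich, M. Häggblom, Å. Hirvonen and M. Hirvonen. Approximate functional dependencies---implication problem revisited. arXiv:2608.16570 (2026).

\bibitem{galliani} P. Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. \textit{Annals of Pure and Applied Logic} 163 (2012), 68--84.

\bibitem{haggblom} M. Häggblom. Axiomatization of approximate exclusion. arXiv:2405.04998 (2024). A conference version appeared in \textit{Proceedings of KR 2024}. Statements and numbering are cited here from the arXiv version.

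\bibitem{hodges} W. Hodges. Compositional semantics for a language of imperfect information. \textit{Logic Journal of the IGPL} 5 (1997), 539--563.

\bibitem{kivinen} J. Kivinen and H. Mannila. Approximate inference of functional dependencies from relations. \textit{Theoretical Computer Science} 149 (1995), 129--149.

\bibitem{riguet} J. Riguet. Relations binaires, fermetures, correspondances de Galois. \textit{Bulletin de la Société Mathématique de France} 76 (1948), 114--155.

\bibitem{vaananen07} J. Väänänen. \textit{Dependence Logic: A New Approach to Independence Friendly Logic}. Cambridge University Press, 2007.

\bibitem{vaananen17} J. Väänänen. The logic of approximate dependence. In \textit{Rohit Parikh on Logic, Language and Society}, Springer, 2017, 227--234.

\end{thebibliography}

\end{document}
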